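# Learning Hereditary Elementary Formal Systems by Cut and Paste

Claude

*Autonomous unpublished manuscript*

**Abstract** Miyano, Shinohara and Shinohara proved that H-EFS(m, k, t, r) is polynomial-time PAC-learnable. This is the class of languages of hereditary elementary formal systems (EFSs) with bounds m on the number of clauses, k on the variable occurrences in a head, t on the atoms in a body, and r on the arity. We give a short proof that uses no outside result. It treats a hypothesis as a plain word, and shows that some consistent hypothesis is a concatenation of a constant number of pieces, each a syntactic symbol or a subword of an example. This one fact bounds both the running time and the sample size. The Vapnik-Chervonenkis dimension, reduced EFSs, and the enumerations of patterns, heads and bodies are not needed. The same fact shows that logarithmically many examples in the word length suffice, and that finite unions are learnable.

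**Keywords:** Elementary Formal System (EFS), Hereditary Clause, Polynomial-time PAC-learning, Occam's Razor, Sample Compression.

## §1 Introduction

Smullyan's elementary formal systems[12] (EFSs) describe sets of words by if-then rules. The arguments in a rule are patterns, that is, words made of constants and variables. For instance, the EFS

$$\Gamma=\left\{\begin{array}{l}p(x_1x_1)\leftarrow p(x_1)\\ p(abb)\end{array}\right\}$$

starts from $abb$ and doubles any word already obtained, so its language is $\{(abb)^{2^i}\mid i\ge 0\}$. EFSs generalize Angluin's pattern languages,[1] and Arikawa et al.[2] made them a setting for language learning.

A clause is hereditary when every argument of its body occurs inside an argument of its head. Miyano, Shinohara and Shinohara[7,8] studied hereditary EFSs in Valiant's PAC model[13] under four constant bounds:

m: clauses in the system
k: variable occurrences in a head
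t: atoms in a body
r: arguments in an atom

Their main result (Theorem 5.1 of [8]) is that the resulting class H-EFS(m, k, t, r) is learnable in polynomial time, with hypotheses from the same class. Later, Sakamoto et al.[10] considered learning hereditary EFSs with queries, and Shoudai et al.[11] studied PAC-learning of analogous systems on graphs. We know of no proof of the theorem simpler than the one in [8].

That proof has a statistical half and an algorithmic half. Both begin by passing to reduced EFSs, from which no clause can be dropped without losing a positive example. The statistical half counts heads, bodies and systems, concludes by a lemma of Natarajan[9] that the Vapnik-Chervonenkis dimension is polynomial, and invokes the general theorem relating dimension to learning.[4] The algorithmic half counts patterns, heads, bodies and systems again, now relative to a sample, and tests each candidate by bottom-up evaluation.

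We replace both counts by one observation. Write an EFS on a single line, as in

$$p(x_1x_1)\leftarrow p(x_1).\,p(abb).$$

Under the four bounds, such a line has a bounded number of symbols other than constants. Between these symbols lie runs of constants. If a run occurs in no example, its clause has no effect on the sample and can be erased. Consequently:

- Some consistent hypothesis is a concatenation of $d$ pieces, each a syntactic symbol or a subword of an example, where $d$ is a constant.

There are polynomially many such concatenations, so the learner can try them all. They have linear length, so a union bound shows that a consistent one is probably accurate. Sections 3 and 4 contain the complete proof. Section 5 gives two further consequences, on which the main theorem does not depend.

Several ingredients are not ours. The insight that heredity confines attention to subwords, the bottom-up membership test and the use of exhaustive search come from [8]. We justify the test by the usual soundness argument for logic programs (cf. [14]). The union bound is the Occam's razor argument of Blumer et al.[3] Searching for the parameters of a hypothesis near the examples also appears in work of Grohe and Ritzert[5] on first-order logic. Our contribution is the cut-and-paste statement, Lemma 3.2, and the derivation of both halves of the theorem from it.

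## §2 Preliminaries

This section fixes notation. The language class and the learning model are those of [8].

### 2.1 Patterns and Hereditary EFSs

Fix a nonempty finite alphabet $\Sigma$ of *constants*, and let $\Sigma^{[n]}$ be the set of words over $\Sigma$ of length at most $n$. Subwords are contiguous and may be empty.

A *pattern* is a nonempty word of constants and variables. An *atom* $q(\pi_1,\dots,\pi_l)$ consists of a predicate symbol $q$ of arity $l$ and $l$ patterns, its *arguments*. A *clause* $A\leftarrow A_1,\dots,A_j$ has an atom $A$ as its *head* and $j\ge0$ atoms as its *body*. It is written $A$ when $j=0$. An *EFS* is a finite set of clauses.

A *substitution* replaces each variable by a pattern. It is *ground* if it sends every variable into $\Sigma^+$. Applying a ground substitution to a clause gives a *ground instance*. The clauses *provable* from an EFS $\Gamma$ are generated by three rules:

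(1) Every clause of $\Gamma$ is provable.
(2) If $C$ is provable and $\sigma$ is a substitution, then $C\sigma$ is provable.
(3) If $A\leftarrow A_1,\dots,A_{j+1}$ and $A_{j+1}$ are provable, then so is $A\leftarrow A_1,\dots,A_j$.

For a unary predicate symbol $p$, the language $L(\Gamma,p)$ consists of the words $w\in\Sigma^+$ such that $p(w)$ is provable.

**Definition 2.1**
An EFS is *hereditary* if, in each clause, every argument in the body is a subword of an argument of the head. Fix $m,k,t,r\ge0$. We call an EFS *admissible* if it is hereditary and has at most $m$ clauses, at most $k$ variable occurrences per head, at most $t$ atoms per body, and at most $r$ arguments per atom. H-EFS(m, k, t, r) is the class of the languages $L(\Gamma,p)$ with $\Gamma$ admissible.

In an admissible EFS every variable of a clause occurs in its head, and there are at most $m(t+1)$ atoms in all. After renaming, such an EFS can therefore be written with constants and the symbols of a fixed finite set $\Delta$, disjoint from $\Sigma$. The set $\Delta$ consists of the variables $x_1,\dots,x_k$, the predicate symbols $p,p_1,\dots,p_{m(t+1)}$, the two parentheses, the comma, the arrow and the period.

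A *name* is a word over $\Lambda=\Sigma\cup\Delta$ that lists the clauses of an admissible EFS $\Gamma$, each followed by a period, with $p$ unary. It represents $L(\Gamma,p)$. In particular, the empty word represents the empty language. Whether a word is a name is a syntactic condition that can be checked in polynomial time.

### 2.2 Polynomial-time Learnability

An *example* for a language $c$ is a word labeled *positive* if it lies in $c$ and *negative* otherwise. A name is *consistent* with a list of examples if its language gives each of them the same label.

**Definition 2.2**
A class $\mathcal C$ is *polynomial-time learnable* if some algorithm behaves as follows. It receives $\varepsilon,\delta\in(0,1)$ and integers $n\ge0$, $s\ge1$. It may draw independent examples for an unknown $c\in\mathcal C$ from an arbitrary unknown distribution $P$ on $\Sigma^{[n]}$. It runs in time polynomial in $1/\varepsilon,1/\delta,n,s$. If $c$ has a name of length at most $s$, then with probability at least $1-\delta$ it outputs a name of some $h\in\mathcal C$ with $P(c\,\triangle\,h)<\varepsilon$, where $\triangle$ is symmetric difference.

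We call a name *bad* if its language $h$ has $P(c\,\triangle\,h)\ge\varepsilon$. Throughout, $\Sigma,m,k,t,r$ are constants.

## §3 Hypotheses Can Be Cut out of Examples

Let $\Gamma$ be admissible and let $w\in\Sigma^*$. Call a variable-free atom *local* if all its arguments are subwords of $w$. Let $\Gamma[w]$ be the set of those ground instances of clauses of $\Gamma$ whose heads are local. By heredity, *every* atom in $\Gamma[w]$ is local. The *closure* of $\Gamma[w]$ is the set of atoms obtained from the empty set by repeatedly adding the head of a clause of $\Gamma[w]$ whose body atoms are all present.

**Lemma 3.1**
A word $w\in\Sigma^+$ lies in $L(\Gamma,p)$ if and only if $p(w)$ lies in the closure of $\Gamma[w]$. This can be decided in time polynomial in the lengths of $w$ and $\Gamma$.

**Proof**
Every atom of the closure is provable by rules (1)–(3). For the converse, declare a variable-free atom *true* if it is in the closure or is not local. Call a clause *valid* if each of its ground instances with a true body has a true head.

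The clauses of $\Gamma$ are valid. Indeed, consider a ground instance with a true body. If its head is not local, the head is true. Otherwise the instance is in $\Gamma[w]$. Its body atoms are then local and true, so they are in the closure, and hence so is its head.

Rule (2) preserves validity because ground instances of $C\sigma$ are ground instances of $C$. Rule (3) preserves it because all ground instances of a valid atom $A_{j+1}$ are true. Thus a provable $p(w)$ is true and, being local, lies in the closure.

Since every variable of a clause occurs in its head, we can list $\Gamma[w]$ by trying the at most $m|w|^{2k}$ ways of choosing a clause and replacing its variables by nonempty subwords of $w$. The closure is reached after at most $|\Gamma[w]|$ additions. ■

Given words $w_1,\dots,w_N$ with $N\ge1$, a *piece* is a symbol of $\Delta$ or a subword of some $w_i$. Let $B$ be the set of pieces, and let $B^d$ be the set of concatenations of $d$ pieces, where

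$$d=m(t+1)\bigl(r(2k+2)+4\bigr).$$

The empty word is a piece, so $B^d$ also contains the concatenations of fewer pieces.

**Lemma 3.2**
For every $c\in$ H-EFS(m, k, t, r) and all $w_1,\dots,w_N\in\Sigma^*$, the set $B^d$ contains a name whose language agrees with $c$ on $w_1,\dots,w_N$.

**Proof**
Let $c=L(\Gamma,p)$, with $\Gamma$ admissible and written over $\Lambda$. Let $\Gamma'$ consist of the clauses of $\Gamma$ that have an instance in some $\Gamma[w_i]$. Then $\Gamma'$ is admissible and $\Gamma'[w_i]=\Gamma[w_i]$ for every $i$. By Lemma 3.1, $L(\Gamma',p)$ agrees with $c$ on every nonempty $w_i$. The empty word belongs to neither language.

Each pattern in $\Gamma'$ has an instance that is a subword of some $w_i$, so its runs of constants are pieces. It has at most $k$ variable occurrences, being a subword of an argument of a head. Hence it is a concatenation of at most $2k+1$ pieces. An atom, including its predicate symbol, parentheses and commas and the mark that follows it, then takes at most $r(2k+2)+4$ pieces. There are at most $m(t+1)$ atoms, so the text of $\Gamma'$ lies in $B^d$. ■

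**Example 3.1**
Add the clause $p(x_1aaa)$ to the EFS of Section 1, and take $w_1=abbabb$ and $w_2=ba$. Neither word contains $aaa$, so the proof erases the new clause. What remains is the line displayed in Section 1. It is made of fifteen symbols of $\Delta$ and the subword $abb$ of $w_1$.

## §4 Polynomial-time Learnability of Hereditary EFSs

For examples in $\Sigma^{[n]}$, every piece has length at most $n+1$. So, whatever the sample, $B^d$ is contained in the fixed set $\Lambda^{[d(n+1)]}$, whose size is at most

$$K=(|\Lambda|+1)^{d(n+1)}.$$

The learner is shown in Figure 1.

```
procedure CutAndPaste ( ε, δ, n ) : name
  begin
    N := ⌈ (ln K + ln(1/δ)) / ε ⌉ ;
    draw N examples and form their set B of pieces ;
    foreach ν ∈ B^d do
      if ν is a name consistent with the examples then
        return ν
  end
```

Fig. 1 Algorithm CutAndPaste

**Theorem 4.1 (Miyano, Shinohara and Shinohara[8])**
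For all $m,k,t,r\ge0$, the class H-EFS(m, k, t, r) is polynomial-time learnable.

**Proof**
By Lemma 3.2, *CutAndPaste* always returns a consistent name, and every name represents a member of the class.

The algorithm draws $N=O((n+1+\ln(1/\delta))/\varepsilon)$ examples and tries at most $(|\Delta|+N(n+1)^2)^d$ words. By Lemma 3.1 each trial takes polynomial time. Hence the total time is polynomial.

A fixed bad name is consistent with $N$ independent examples with probability at most $(1-\varepsilon)^N\le e^{-\varepsilon N}\le\delta/K$. There are at most $K$ names in $\Lambda^{[d(n+1)]}$. Therefore the output is bad with probability at most $\delta$. ■

**Remark 4.1**
The algorithm ignores $s$, so the theorem holds for every encoding of EFSs into which our names can be translated in polynomial time. If one requires $p$ to occur in every EFS, which forces $m,r\ge1$, an output without $p$ can be replaced by $\{p(a^{n+1})\}$ with $a\in\Sigma$. Both reject all of $\Sigma^{[n]}$.

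## §5 Smaller Samples and Finite Unions

In this section we draw two more consequences from Lemma 3.2. First, a piece can be specified by its position in the sample instead of by its letters. This lets us use the sample compression argument of Littlestone and Warmuth.[6] For comparison, the dimension bound in [8], which is proved there for a larger class, is $O(n^{2r})$.

**Theorem 5.1**
*CutAndPaste* remains correct with a sample of size $N=O\bigl(\frac1\varepsilon\ln\frac{n+2}{\varepsilon\delta}\bigr)$.

**Proof**
For $m=0$ the class contains only the empty language, so assume $m\ge1$. Put $\gamma=|\Delta|+(n+1)^2$ and

$$N=\left\lceil\frac2\varepsilon\Bigl(d\ln\frac{2e\gamma d}{\varepsilon}+\ln\frac1\delta\Bigr)\right\rceil\ge d.$$

An *address* is either a symbol of $\Delta$, denoting itself, or a triple $(i,\alpha,\beta)$ with $1\le i\le N$ and $0\le\alpha,\beta\le n$. The triple denotes the word formed by those letters of $w_i$ whose positions $j$ satisfy $\alpha<j\le\beta$. There are at most $\gamma N$ addresses, and every word of $B^d$ is spelled by a sequence of $d$ addresses.

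Fix such a sequence before sampling, and condition on the at most $d$ examples it mentions. The word it spells is now determined, and the other examples are still independent with distribution $P$. If the word is a bad name, it is consistent with them with probability at most $(1-\varepsilon)^{N-d}\le e^{d-\varepsilon N}$. Summing over all sequences, the output is bad with probability at most

$$(e\gamma N)^d e^{-\varepsilon N}\le(2e\gamma d/\varepsilon)^d e^{-\varepsilon N/2}\le\delta.$$

The first inequality follows from $y\le e^y$ with $y=\varepsilon N/(2d)$. ■

Second, we recover Theorem 5.2 of [8]. Let $\mathcal{FU}$(H-EFS(m, k, t, r)) be the class of finite unions of languages in H-EFS(m, k, t, r). A union is represented by a list of names, each followed by a semicolon. As in [4] and [8], we cover the positive examples greedily. No weights are needed, because all candidates are short.

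**Theorem 5.2**
For all $m,k,t,r\ge0$, the class $\mathcal{FU}$(H-EFS(m, k, t, r)) is polynomial-time learnable.

**Proof**
Draw $N=\lceil(2s\ln K+\ln(1/\delta))^2/\varepsilon^2\rceil$ examples, and put $g=\lfloor s\ln N\rfloor+1$. Call a name in $B^d$ *safe* if its language contains no negative example. The empty name is always safe. In each of $g$ rounds, choose a safe name that covers the most positive examples not yet covered. Output the list of the chosen names. By Lemma 3.1 this takes polynomial time.

A target with a representation of length at most $s$ is a union of at most $s$ languages. Applying Lemma 3.2 to each of them gives at most $s$ safe names that together cover all positive examples. So each round covers at least a fraction $1/s$ of those remaining. At the end at most $Ne^{-g/s}<1$ remain, and the output is consistent.

The output belongs to a fixed set of at most $K^g$ lists. It therefore has error at least $\varepsilon$ with probability at most $K^ge^{-\varepsilon N}$. Since $g\le s(\ln N+1)\le2s\sqrt N$, we have

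$$\varepsilon N\ge\sqrt N\bigl(2s\ln K+\ln(1/\delta)\bigr)\ge g\ln K+\ln(1/\delta),$$

so this probability is at most $\delta$. ■

## §6 Conclusion

We derived the polynomial-time learnability of H-EFS(m, k, t, r), for all values of the parameters and with hypotheses in the class, from the fact that a consistent hypothesis can be pasted together from a constant number of pieces. The same fact gave a sample size logarithmic in $n$ and the learnability of finite unions.

The simplification concerns the proof and does not make the search practical. The learner is still exhaustive, and we have not tried to minimize the exponent $d$. The argument also uses all four bounds, so it does not replace the separate result of [8] that the dimension stays polynomial when $k$ and $t$ are unbounded. It would be interesting to know whether the pieces can be found without trying all their combinations.
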